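# A Forest is Not a Histogram: Inconsistency of Random Forests Under Noise Free Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goetz and Tewari showed that, without label noise, a vanishing fraction of random queries protects the classical weighted averaging classifiers from every active learning algorithm. They raised the question of whether random forests, which resemble histograms, are protected too. We show that they are not. Our example is the uniform distribution on a cube of dimension at least three, labelled without noise by a tree with four leaves. Breiman's forest learns it under passive sampling. Yet for every vanishing schedule of random queries, and every tuning that lets the trees grow, some active learning algorithm makes the forest predict the minority class with probability tending to 1. The limiting risk can be arbitrarily close to 1. No fixed fraction of random queries below 1 suffices for all such targets, whereas $o(n/\log n)$ active queries are always harmless. Finally we show that occasionally overruling the split criterion restores noise free consistency.

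## 1 INTRODUCTION

An active learning algorithm chooses its own training set, and this can destroy the consistency of the classifier trained on it. Following Dasgupta (2012), Goetz and Tewari (2019) study a cheap safeguard: replace the $i$-th query by a random one with probability $p_i$, where $p_i\searrow0$ and $\sum p_i=\infty$. Without noise this makes histogram, kernel and nearest neighbor estimators consistent, whatever the other queries are. With noise the histogram survives, while nearest neighbors can fail. They close by asking whether this division carries over to modern methods, pairing random forests with histograms. How much random sampling does a forest need?

We show that it needs almost all of its queries to be random, even without noise. The failure is caused by the sampling alone, since the target is a fixed tree which the same forest learns passively. The algorithm responsible never reads a label.

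We proceed as follows:

1. Show that an augmented algorithm can imitate *iid* sampling from any suitably bounded density (Lemma 3.1).
2. Prove that the forest learns our targets if $o(n/\log n)$ queries are active (Proposition 4.1).
3. Drive its risk close to 1 under any schedule with $p_i\to0$ (Theorem 5.4).
4. Make it inconsistent under any schedule with $\limsup p_i<1$ (Theorem 5.5).
5. Restore noise free consistency by augmenting the cuts as well as the queries (Proposition 6.1).

Proofs are in the appendix.

## 2 SETTING AND BACKGROUND

Let $X$ be uniform on $[0,1]^d$ with $d\ge3$, and let $Y=f_\theta(X)$, where

$$f_\theta(x)=\mathbf 1\{\text{exactly one of }x_1\le\theta,\ x_2\le\theta\text{ holds}\}.$$

For $0<\theta<1/2$, label 1 is the minority class and has probability $2\theta(1-\theta)$.

In the *query synthesis* setting an algorithm may query any point. In the *pool* setting it chooses among $m_n$ independent uniform points, where $m_n/n\to\infty$. It may be randomized and may know its budget $n$. It returns a labelled multiset $S_n$. A classifier $f_n$ has risk $\mathcal R_n=P(f_n(X,S_n)\ne Y)$, and is consistent if $\mathcal R_n\to0$.

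We use the forest of Breiman (2001). A box with label masses $u,v$ has Gini impurity $uv/(u+v)$. The *gain* of a cut $\{x_i\le t\}$ is the impurity of the box minus the impurities of the two parts. Each tree is grown as follows.

- Draw $b=b_n\le n$ points from $S_n$, with or without replacement.
- Call a cut *admissible* if it leaves at least $k=k_n\ge1$ of these points, counted with multiplicity, on each side.
- At each node draw a fresh uniform set of `mtry` candidate coordinates. Make an admissible cut of largest empirical gain on one of them, breaking ties arbitrarily.
- Stop at nodes that are pure or have no such cut. Leaves predict by majority.

The forest is the majority vote of any number of trees. We assume only that $b_n/k_n\to\infty$, so that the number of leaves is free to grow. Breiman's default is the bootstrap with $b=n$ and $k=1$.

The closest earlier construction is due to Biau, Devroye and Lugosi (2008). They protect a checkerboard with infinitely many alternating stripes, which absorb the cuts of a greedy variant of the forest under passive sampling. We borrow the idea of stripes as decoys. Our decoys must live in the sampling density, since the target has only four pieces, and they must control empirical Gini cuts all the way to the leaves.

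That parity hides from greedy cuts is well known; see Ferreira (2019), and Tan, Klusowski and Balasubramanian (2024) for lower bounds in growing dimension. Pointwise failures of trees and forests caused by noise appear in Cattaneo, Klusowski and Tian (2022) and in *Inconsistency of Deep Random Forests* (2026). The nearest neighbor counterexamples of Goetz and Tewari and of Bhattacharjee, So and Dasgupta (2025) also rely on noise. Larsen, Pabbaraju and Shetty (2026) study the insertion of correctly labelled points, which defeats the one-inclusion graph algorithm but leaves bagged empirical risk minimizers over a VC class consistent. To our knowledge no earlier result shows that Breiman's forest, with forced random sampling, can lose a target that it learns passively.

## 3 AUGMENTED ALGORITHM

Fix an active learning algorithm $A$ and a schedule $(p_i)$. At step $i$, with probability $p_i$, the augmented algorithm queries a uniform point of the cube or of the remaining pool. Otherwise it follows $A$. Write $s_n=\sum_{i\le n}p_i$.

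Random queries put a floor under the sampling density, but $A$ still controls its shape.

**Lemma 3.1.** *Let $\pi_n$ be probability densities on $[0,1]^d$ with $c_0\le\pi_n\le c_1$, where $\limsup p_i<c_0<1$. In either setting there is an algorithm $A$, which never reads a label, such that $S_n$ is within $o(1)$ in total variation of a multiset of $n$ labelled iid draws from $\pi_n$.*

## 4 SUFFICIENCY OF NEARLY PASSIVE SAMPLING

For $\theta<1/2$ both relevant coordinates carry a marginal signal, and the forest finds it.

**Proposition 4.1.** *Let $0<\theta<1/2$ and $n-s_n=o(n/\log n)$. In either setting the forest is consistent for $f_\theta$, for every $A$. In particular it is consistent under passive sampling.*

## 5 COUNTEREXAMPLE IN THE NOISE FREE CASE

### 5.1 Informal description of proof

Trees are unaffected by increasing changes of coordinates. We may therefore build a training density for the balanced target $f_{1/2}$, which has no marginal signal, and choose the test distribution afterwards.

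Along the irrelevant coordinate $z=x_d$ we place a fat Cantor set. In each of its gaps we favor label 1 on the left half and label 0 on the right half. A tree then cuts at the middle of the largest gap, cuts off the half gap left over, and repeats. It ends with slabs so thin that they contain almost no random queries. The test distribution is concentrated on those slabs that favor label 1.

When $z$ is not a candidate, the tree must cut elsewhere, and might discover the target. We absorb these cuts with thin decoys near the faces of the cube. Small nodes have more sampling error and need stronger decoys, which a greedy tree would use up too early. We prevent this by giving the decoys opposite signs in sibling slabs. They cancel until the siblings have been separated.

Gaps and decoys shrink geometrically from the leaves towards the root. Their total cost is therefore independent of $n$, which is why even a constant fraction of random queries does not help.

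### 5.2 Formal proof

Let $a>0$ be sufficiently small in terms of $d$. In this section and its proofs, $c>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $d$. For $n$ large define the integer $L\ge0$ and the other parameters by

$$a^{-28}\le 2^{-L}\,\frac bk<2a^{-28},\qquad \delta=a^{29},\qquad a_\ell=a\,2^{-(L-\ell)/40}\quad(-1\le\ell\le L+1).$$

Note that $\sum_\ell a_\ell=O(a)$.

**The gaps.** The level 0 interval is $[0,1]$. For $0\le\ell\le L$, remove from each level $\ell$ interval, of length $h_\ell$, the central open interval of length $2a_\ell h_\ell$. This is its *gap*, and the two remaining intervals are its children, of level $\ell+1$. Then

$$h_\ell=2^{-\ell}(1-O(a))\le2^{-\ell},\qquad bh_\ell\ge\tfrac12k\,a_\ell^{-28}.\tag{1}$$

Immediately to the left of each level $L$ gap, also remove an open *flank* of length $2a^3h_L$, keeping their common endpoint. The closed set $K$ that remains has length $1-O(a)$. Put

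$$B(z)=(1-\delta)\operatorname{dist}(z,K),\qquad \beta=B'.$$

So $\beta$ equals $1-\delta$ on the left half of each gap or flank, $-(1-\delta)$ on the right half, and $0$ almost everywhere on $K$.

**The decoys.** For $0\le\ell\le L+1$ divide the *zone* $W_\ell=[a_{\ell-1}^8,a_\ell^8]$ into $R_\ell=\lceil1/a_\ell\rceil$ equal *teeth*, with endpoints $t_{\ell,0}<\dots<t_{\ell,R_\ell}$. All zones lie in $[0,a]$.

On the four quarters of the $j$-th tooth let $g_\ell$ have signs $+,-,-,+$ and absolute value $(R_\ell+1-j)/(2R_\ell)$. Let $g_\ell=0$ outside $W_\ell$. Let $r_0=1$. For $\ell\ge1$ let $r_\ell$ be $+1$ on level $\ell$ intervals that are left children, $-1$ on those that are right children, and $0$ elsewhere. Put

$$g(t,z)=\sum_\ell g_\ell(t)r_\ell(z),\qquad\text{so that }|g|\le\tfrac12 .$$

**The training density.** Code labels by the sign $y(x)=2f_{1/2}(x)-1$, and set

$$\mu(x)=\big(1+y(x)\beta(z)\big)\prod_{i<d}\big(1+y(x)g(x_i,z)\big).$$

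Each $g(\cdot,z)$ integrates to zero over each half of $[0,1]$. Hence the points of sign $y$ have $z$-density $(1+y\beta(z))/2$. In particular $\mu$ is a probability density, and $2^{-d}\delta\le\mu\le2^d$.

**The test points.** Let $T$ be the set of $z$ with the following two properties, where $I_\ell$ is the level $\ell$ interval containing $z$:

- $z$ lies in the middle half of the left half of a level $L$ gap;
- for each $\ell<L$, $z$ is at distance at least $a_\ell h_\ell$ from the gap of $I_\ell$.

For $z\in T$ we will show that the path down the tree runs through the stages $(0,1),(0,2),\dots,(L,1),(L,2)$ below.

| Stage | Ideal $z$-side $J^\circ$ | Target $t^*$ | Active zone $e$ |
|---|---|---|---|
| $(\ell,1)$ | $I_\ell$ | the midpoint of $I_\ell$ | $\ell$ |
| $(\ell,2)$ | the half of $I_\ell$ containing $z$ | the endpoint of the gap of $I_\ell$ in that half | $\ell+1$ |

**Definition 5.1.** For $0\le j<R_e$, a box $\prod_{i<d}[l_i,1]\times J$ is *$j$-regular* for a stage if every $l_i\le t_{e,j}$ and the endpoints of $J$ are within $a_\ell^8h_\ell$ of those of $J^\circ$.

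Let $\Gamma_i(t)$ be the gain under $\mu$ of the cut $\{x_i\le t\}$ in such a box. The best cut on $z$ is at the target.

**Lemma 5.1.** *In a $j$-regular box, $\Gamma_d(t^*)\ge ca_\ell^2h_\ell$, and $\Gamma_d(t^*)-\Gamma_d(t)\ge ca_\ell^{10}h_\ell$ whenever $|t-t^*|\ge a_\ell^9h_\ell$.*

Cuts on other coordinates are weaker, and the best of them uses up at most one more tooth.

**Lemma 5.2.** *In a $j$-regular box, $\sup_t\Gamma_i(t)=O(a_\ell^8h_\ell)$ for each $i<d$. Moreover some $t'$, leaving mass at least $ca_\ell^9h_\ell$ on each side, satisfies $\Gamma_i(t')-\Gamma_i(t)\ge ca_\ell^{12}h_\ell$ for all $t\ge t_{e,j+1}$.*

These margins exceed the sampling error at every level.

**Proposition 5.3.** *The set $T$ has length at least $a/4$. Train the forest on $n$ iid draws from $\mu$ labelled by $f_{1/2}$. At each point of $\mathcal G=(a,1]^{d-1}\times T$, it predicts 1 with probability $1-O(a)$.*

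Two choices of test distribution now give the main results. Both hold in either setting, for every $d\ge3$ and every forest of Section 2. The algorithm $A$ never reads a label, and depends on the forest only through $b_n/k_n$.

**Theorem 5.4.** *Let $0<\theta<1/2$ and $p_i\to0$. There is an algorithm $A$ for which $P(f_n(X,S_n)=1)\to1$. Consequently*

$$\mathcal R_n\to1-2\theta(1-\theta).$$

This covers every schedule considered by Goetz and Tewari. For those schedules, in query synthesis, their Proposition 4.1 shows that 1-NN and suitably tuned histograms are consistent on the very same data.

**Theorem 5.5.** *For every $p<1$ there is $\theta_0<1/2$ with the following property. For every $\theta\in(\theta_0,1/2)$ and every schedule with $\limsup p_i\le p$, some algorithm $A$ gives $\liminf\mathcal R_n>0$.*

## 6 SUFFICIENCY FOR FORESTS WITH AUGMENTED CUTS

In the counterexample the cells on the path stay wide in every coordinate but one. This can be prevented cheaply. At an impure node of depth $j$, with probability $q_j$, bisect the longest side instead of making the Gini cut. Do the same if there is no admissible candidate cut. Empty leaves predict arbitrarily.

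**Proposition 6.1.** *Let $P_X$ be any distribution on $[0,1]^d$, and let $f:[0,1]^d\to\{0,1\}$ be constant near $P_X$-almost every point. Take $b=n$ and $k=1$. If $\sum p_i=\sum q_j=\infty$, the modified forest is consistent in query synthesis for every $A$.*

Both $p_i$ and $q_j$ may tend to zero.

## 7 CONCLUSION AND FURTHER DIRECTIONS

The guarantees for weighted averaging estimators do not extend to Breiman's forest, even without noise. Random queries put data in every fixed neighborhood. They do not stop the other queries from steering a tree into cells that the random data miss.

On the family $f_\theta$, the forest tolerates $o(n/\log n)$ active queries but no fixed positive fraction. We have not closed this logarithmic gap, and the construction does not cover $d=2$. Our algorithm is also built for the purpose and needs very large samples. It would be useful to know whether a common rule such as uncertainty sampling can cause the same failure.

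## Appendix A: STANDARD TOOLS

**Voting.** If each tree predicts a given label with probability at least $1-\epsilon$, then by Markov's inequality the forest does so with probability at least $1-2\epsilon$. It is therefore enough to study one tree.

**Uniform deviations.** Let $\mathcal C$ be a suitably measurable class of subsets of a set $U$, with VC dimension at most $v\ge1$. The empirical measure $\hat P$ of $b$ iid draws from $P$ satisfies

$$\mathbb E\sup_{C\in\mathcal C}|\hat P(C)-P(C)|=O\Big(\sqrt{vP(U)/b}\Big)\tag{2}$$

with a universal constant (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The same bound holds for the sample of a tree when $S_n$ is iid. Without replacement that sample is itself iid. With replacement, apply (2) to $S_n$ and again conditionally on $S_n$, using Jensen's inequality and $b\le n$. Boxes have VC dimension $2d$, and unions of $r$ boxes have VC dimension $O(dr\log(3r))$ (Blumer et al., 1989).

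**Gini gain.** Both partial derivatives of $uv/(u+v)$ lie in $[0,1]$. So the gain is Lipschitz: changing each label mass by at most $\epsilon$ changes it by $O(\epsilon)$.

Let a box have mass $M$ and signed mass $\Sigma$. Four times its impurity is $M-\Sigma^2/M$, the total squared deviation of the signs from their mean. Use subscripts 1 and 2 for the left and right parts of a cut at $t$. Then

$$4\Gamma=\frac{\Sigma_1^2}{M_1}+\frac{\Sigma_2^2}{M_2}-\frac{\Sigma^2}{M}=\frac{MH^2}{V},\qquad H=\Sigma_1-\frac{\Sigma}{M}M_1,\quad V=M_1M_2.\tag{3}$$

Let $\rho$ be the marginal density at $t$, let $\bar y$ be the mean sign at $t$, and let $\bar y_i=\Sigma_i/M_i$. Differentiating gives

$$4\Gamma'=\rho\,(\bar y_1-\bar y_2)(2\bar y-\bar y_1-\bar y_2).\tag{4}$$

## Appendix B: PROOFS

### B.1 Augmented algorithm

**Proof of Lemma 3.1.** Fix $p<c_0$ and $i_0$ with $p_i\le p$ for $i>i_0$. Let $A$ sample uniformly up to step $i_0$.

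*Query synthesis.* After step $i_0$, let $A$ draw from the density $(\pi_n-p_i)/(1-p_i)$. The resulting queries are iid from $\pi_n$.

Suppose one of $N$ iid draws from $\pi_n$ is replaced by an independent draw from a density $\pi'\le\Lambda\pi_n$. The likelihood ratio of the multiset is $N^{-1}\sum_i(\pi'/\pi_n)(X_i)$, which has variance at most $\Lambda/N$. So its law moves by at most $\sqrt{\Lambda/N}$ in total variation. Applying this $i_0$ times proves the claim.

*Pool.* Choose a constant $\kappa>0$ with $\kappa\max(c_1,2)\le1-c_0$ and $c_0(1-\kappa)\ge p$. Define densities and a weight by

$$\varphi_1=\frac{\pi_n-c_0}{1-c_0},\qquad\varphi_0=\frac{1-\kappa\varphi_1}{1-\kappa},\qquad\kappa'=1-c_0(1-\kappa).$$

Then $\pi_n=\kappa'\varphi_1+(1-\kappa')\varphi_0$.

Let $A$ mark each pool point $x$ independently with probability $\kappa\varphi_1(x)$. Given the marks, the pool points are independent, with density $\varphi_1$ if marked and $\varphi_0$ if not. Since $m_n/n\to\infty$, with probability $1-o(1)$ the marked fraction $\omega$ of the remaining pool stays in $(0,2\kappa]$ whichever $n$ points are removed. Condition on such a marking.

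At step $i>i_0$, let $A$ choose a uniform marked point with probability $(\kappa'-p_i\omega)/(1-p_i)$, and otherwise a uniform unmarked point. This is a probability because $2\kappa\le\kappa'\le1-p$. The marks of these queries are then iid Bernoulli$(\kappa')$, independent of the earlier ones.

Selection uses only the marks. So $S_n$ consists of $N$ independent draws from $\varphi_1$ and $n-N$ from $\varphi_0$, where $N$ is $\mathrm{Bin}(n-i_0,\kappa')$ plus an independent integer in $[0,i_0]$. The law of $N$ is within $o(1)$ of $\mathrm{Bin}(n,\kappa')$ in total variation, which proves the claim. ∎

If $A$ is required to be memoryless, replace each choice by its conditional law given the currently selected and unselected points. By induction the law of these two sets is unchanged, as in Derman and Strauch (1966).

### B.2 Nearly passive sampling

**Proof of Proposition 4.1.** We first couple $S_n$ with an iid uniform sample of size $n$ that contains all its random queries. This is immediate in query synthesis. In the pool setting, order the pool uniformly at random, unknown to $A$, and let each random query take the first unlabelled point. The first $n$ points form the required sample.

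Thus (2) holds for the tree's sample and the uniform measure, with an extra term $1-s_n/n$. Let $\Delta$ be the largest error in the mass of either label in any box. Then $\Delta=o_P(1/\log b)$.

Fix a depth $D$ and $\zeta>0$. Constants below may depend on $D,\zeta,\theta$. Except with probability $2^{D+1}\zeta$, all nodes of depth at most $D$ containing the test point have volume at least $\zeta$. When $\Delta+k/b$ is small, such nodes have admissible cuts on every coordinate.

Call a node *settled* if one label, its minority label, occupies volume $O(\Delta)$ in it. A node whose sample is pure is settled.

Consider a node $C$ not yet cut on $x_1$ or $x_2$. Its population gain is zero on all other coordinates. On $x_1$ or $x_2$ it is

$$|C|\,(1-2\theta)^2\min\Big\{\frac{(1-\theta)^2t}{1-t},\ \frac{\theta^2(1-t)}t\Big\},$$

which decreases at least linearly away from $t=\theta$. So the first time 1 or 2 is a candidate, the tree cuts one of them, say $x_1$, within $O(\Delta)$ of $\theta$. The next time 2 is a candidate, the cut $\{x_2\le\theta\}$ is admissible and leaves total impurity $O(\Delta)$. So does the chosen cut, and its children are settled.

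Each of these two waits has mean at most $d$. The test point therefore reaches a settled node by depth $D$, except with probability $2d/D+2^{D+1}\zeta+o(1)$.

The settled nodes of depth at most $D$ contain $r=O(\Delta b)=o_P(b/\log b)$ minority sample points in total. At most $r$ leaves below them predict the minority label, and these leaves hold at most $2r$ sample points. With probability $1-o(1)$ their union lies in a deterministic class of VC dimension $o(b)$. By (2) its volume is $o_P(1)$. Hence settled nodes contribute $o(1)$ to the risk. Let $n\to\infty$, then $\zeta\to0$, then $D\to\infty$. ∎

### B.3 The counterexample

In the next two proofs write $\alpha=a_\ell$ and $w=\alpha^8$. Rescale $z$ so that $I_\ell=[0,1]$, and divide $B$, all masses and all gains by $h_\ell$.

**Proof of Lemma 5.1.** We first show that

$$0\le B(t)\le\tfrac32\alpha\sqrt{t(1-t)}\qquad\text{for }t\in[0,1],\ |t-\tfrac12|\ge\tfrac\alpha2.\tag{5}$$

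In the relevant part of the central gap, $B\le\alpha/2$, which suffices. A descendant of level $\ell+i$, with $i\ge1$, has length $h\le2^{-i}$. In its gap, $B\le\alpha2^{i/40}h$ and $t(1-t)\ge(1-2a)h/4$. Therefore

$$\frac{B^2}{t(1-t)}\le\frac{4\cdot2^{-19i/20}}{1-2a}\,\alpha^2\le\frac94\alpha^2.$$

In the flank of a level $L$ interval of length $h\le2^{-(L-\ell)}$, we have $B\le a^3h$ and $t(1-t)\ge h/8$. The ratio is then at most $8a^6h\le8a^4\alpha^2$. This proves (5).

Since every $l_i=O(w)$, the $z$-marginal of the box has density $1+O(w)$ and signed density $\beta+O(w)$. The endpoints of $J$ are within $w$ of the ideal ones. By the Lipschitz property, $\Gamma=\Gamma_d$ is within $O(w)$ of the gain on $J^\circ$ with density $1$ and signed density $\beta$. In particular $\Gamma=O(w)$ outside $J^\circ$.

*Stage $(\ell,1)$.* Here $t^*=1/2$, and (3) gives

$$4\Gamma(t)=\frac{B(t)^2}{t(1-t)}+O(w).$$

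So $4\Gamma(t^*)\ge3\alpha^2$, while $4\Gamma(t)\le\frac94\alpha^2+O(w)$ for $|t-t^*|\ge\alpha/2$.

For $|t-t^*|<\alpha/2$ we have $\bar y_1-\bar y_2\ge\alpha$ and $\bar y_1+\bar y_2=O(\alpha)$. Also $\bar y$ is $1-O(a)$ to the left of $t^*$ and $-1+O(a)$ to the right. By (4), $\Gamma(t^*)-\Gamma(t)\ge\alpha|t-t^*|/4$. This proves the lemma for this stage.

*Stage $(\ell,2)$.* Reflecting $z$ and exchanging the labels if necessary, assume $J^\circ=[0,1/2]$ and $t^*=1/2-\alpha$. The bound (5) is unaffected. With $\sigma=2(1-\delta)\alpha$,

$$H(t)=B(t)-\sigma t+O(w),\qquad H'(t)=\beta(t)-\sigma+O(w).$$

By (3), $\Gamma(t^*)\asymp\alpha$. There are four ranges of $t$.

- For $t\le0.45$, (5) gives $B(t)-\sigma t=O(\alpha\sqrt t)$. So the ideal gain, and hence $\Gamma(t)$, is $O(\alpha^2)$.
- For $0.45\le t\le t^*$, (5) gives $H(t)\le0.75\alpha-0.45\sigma+O(w)<0$. Integrating $H'$ gives $H(t)-H(t^*)=B(t)+(\sigma+O(w))(t^*-t)\ge0$. Thus $|H(t)|\le|H(t^*)|$. Also $V(t^*)\le\alpha$ and $V'=\rho(M_2-M_1)\le-1/3$. So (3) gives $\Gamma(t)\le\Gamma(t^*)\big/\big(1+\frac{t^*-t}{3\alpha}\big)$.
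- For $t^*<t\le1/2-\alpha^2$, both $\bar y$ and $\bar y_2$ are $1-O(a)$, while $\bar y_1=O(\alpha)$. So (4) gives $4\Gamma'\le-1/2$.
- For $t>1/2-\alpha^2$, the right part has mass $O(\alpha^2)$. So $\Gamma(t)=O(\alpha^2)$.

In every range, $|t-t^*|\ge\alpha^9$ implies $\Gamma(t^*)-\Gamma(t)\ge c\alpha^9$. ∎

**Proof of Lemma 5.2.** Restoring the other sides of the box to $[0,1]$, and $J$ to $J^\circ$, changes its marginal densities by $O(w)$. So the points of sign $y$ have density at $x_i=t$ equal to

$$\frac12\int_{J^\circ}(1+y\beta(z))(1+yg(t,z))\,dz+O(w).$$

In particular the total density is $\asymp1$, and $V(t)\asymp(t-l_i)(1-t)$.

The interval $J^\circ$ contains exactly one level $e$ interval, and contains the intervals of deeper levels in sibling pairs. Also $B$ vanishes at the endpoints of all these intervals. Hence

$$\int_{J^\circ}\beta r_{e'}=0\quad(e'\ge e),\qquad\int_{J^\circ}r_{e'}=0\quad(e'>e),$$

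while $\gamma=\int_{J^\circ}r_e$ satisfies $|\gamma|\asymp1$.

Put $t_0=t_{e,j}$ and $t_1=t_{e,j+1}$. For $t\ge t_0$ the total density is therefore $|J^\circ|+O(w)$, and the signed density is $\int_{J^\circ}\beta+\gamma g_e(t)+O(w)$. The zone $W_e$ ends at $O(w)$, so $\Sigma/M=|J^\circ|^{-1}\int_{J^\circ}\beta+O(w)$. It follows that

$$H'(t)=\gamma g_e(t)+O(w)\qquad(t\ge t_0).\tag{6}$$

Let $\psi=|H|/\sqrt V$, so that $\Gamma_i=M\psi^2/4$ with $M\asymp1$. Since $H(l_i)=0$ and $H'=O(1)$, we have $|H(t)|=O(t-l_i)$. We also have $|H(t)|=O(w(1-t))$. Beyond $W_e$ this follows from (6) and $H(1)=0$, and elsewhere from the previous bound. Multiplying the two bounds gives $\psi^2=O(w)$, which is the first claim. The second bound alone gives $\psi=O(w)$ wherever $M_1\ge M_2$.

Now let $t>t_0$ with $M_1\le M_2$. On this range $V$ increases, and (6) gives

$$\psi(t)=\frac{|H(t_0)+\gamma G(t)|}{\sqrt{V(t)}}+O(w),\qquad G(t)=\int_0^tg_e .$$

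On the $j'$-th tooth $G$ ranges over $[-u_{j'},u_{j'}]$, where

$$u_{j'}=\frac{(R_e+1-j')\,|W_e|}{8R_e^2}.$$

It attains the extremes at the first and third quarter points. Choose the quarter point $t'$ of tooth $j+1$ at which $\gamma G(t')$ has the sign of $H(t_0)$, taking either if $H(t_0)=0$. For all $t\ge t_1$, including those with $M_1\ge M_2$, we get

$$\psi(t')\ge\frac{|H(t_0)|+|\gamma|u_{j+1}}{\sqrt{V(t_1)}}-O(w),\qquad\psi(t)\le\frac{|H(t_0)|+|\gamma|u_{j+2}}{\sqrt{V(t_1)}}+O(w).$$

Here $u_{j+1}-u_{j+2}\asymp\alpha^{10}$ and $V(t_1)=O(\alpha^8)$. So $\psi(t')-\psi(t)\ge c\alpha^6$, and $\Gamma_i(t')-\Gamma_i(t)\ge c\alpha^{12}$. Finally $t'-l_i$ is at least a quarter of a tooth, which is $\asymp\alpha^9$, and $1-t'\ge1/2$. ∎

**Proof of Proposition 5.3.** We return to the original scale.

*The length of $T$.* Suppose $z$ has the first defining property of $T$ but fails the second at level $\ell$. Since $z$ is at least $h_L/4$ from the ends of $I_L$, we have $h_L<4a_\ell h_\ell$. So all of $I_L$ lies within $5a_\ell h_\ell$ of a level $\ell$ gap. Such level $L$ intervals have total length at most $\sum_\ell10a_\ell=O(a)$. The others have total length $1-O(a)$, and a fraction $a/2$ of each belongs to $T$. Hence $|T|\ge a/4$.

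*Three likely events.* Fix $x\in\mathcal G$ and one tree. Each of the following events has probability $1-O(a)$.

(i) For every $\ell\le L$, in every box whose $z$-side lies within $h_\ell$ of $I_\ell$, the empirical mass of each label is within $a_\ell^{13}h_\ell$ of its mass under $\mu$.

These boxes lie in a slab of mass at most $3h_\ell$. By (1), (2) and Markov's inequality, level $\ell$ fails with probability $O(a_\ell^{-13}(bh_\ell)^{-1/2})=O(a_\ell)$.

(ii) The tree's sample has fewer than $k/4$ *strays*. A stray is a point whose last coordinate $z'$ lies in $I_L$ and whose sign $y$ satisfies $y\beta(z')<0$.

The expected number of strays is at most $b\delta h_L/2\le ak$, so Markov's inequality applies.

(iii) Generate the candidate sets along the path of $x$ from an infinite iid sequence. Break it into blocks, each ending at the next set containing $d$, and assign successive blocks to successive stages. For every $e$, the blocks in which zone $e$ is active have total length less than $R_e$.

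There are at most two such blocks, each of mean length at most $d$. So zone $e$ fails with probability at most $2da_e$.

Assume (i)–(iii) from now on.

*The path.* We show by induction that the path goes through the stages in order, one block per stage, and that each node is $j$-regular for its stage. Here $j$ counts the cuts on coordinates $i<d$ since the current zone became active. By (iii), $j<R_e$. The root is $0$-regular for stage $(0,1)$.

Consider a regular node. By (i) it is impure, and its empirical gains are within $O(a_\ell^{13}h_\ell)$ of their values under $\mu$. The cuts $t^*$ and $t'$ leave mass at least $ca_\ell^9h_\ell$ on each side, so they are admissible by (i) and (1).

If $d$ is not a candidate, Lemma 5.2 forces the chosen threshold below $t_{e,j+1}\le a$. So $x$ goes to the right child, which is $(j+1)$-regular.

If $d$ is a candidate, Lemmas 5.1 and 5.2 force a cut on $z$ within $a_\ell^9h_\ell$ of $t^*$. Since $|z-t^*|\ge a_\ell h_\ell/4$, the point $x$ falls on the same side of this cut as of $t^*$. The next stage now begins. If the active zone changes, all $l_i$ lie at or before the start of the new zone, so $j$ resets to 0.

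It remains to check the endpoints of $J$ in a stage of level $\ell$. The endpoints $0$ and $1$ are exact. An endpoint made at level $\ell$ has error at most $a_\ell^9h_\ell$. An endpoint made at level $\ell'<\ell$ approximates a common endpoint of $I_\ell$ and the gap of $I_{\ell'}$. In that case the definition of $T$ gives $h_\ell\ge a_{\ell'}h_{\ell'}$, so the error is at most

$$a_{\ell'}^9h_{\ell'}\le a_{\ell'}^8h_\ell\le a_\ell^8h_\ell .$$

This completes the induction.

*The leaf.* Let $U$ be the left half of the gap of $I_L$. After stage $(L,2)$, the point $x$ lies in a node $C^*$ whose $z$-side has endpoints within $a^9h_L$ of those of $U$. Negative sample points over $U$ are strays. We bound the other negative points of $C^*$ by an exchange argument, in the spirit of Fayyad and Irani (1992).

Take either of the last two cuts on $z$. Let $\eta$ be the empirical mean sign on the side containing $x$, and $\eta'$ the mean on the other side. By (i),

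$$(\eta,\eta')=(2a,-2a)+O(a^2)\ \text{ in stage }(L,1),\qquad(\eta,\eta')=(1,0)+O(a)\ \text{ in stage }(L,2).$$

In both cases $\eta>\eta'$ and $(\eta+\eta')/2\ge-1/3$.

Suppose the cut falls outside $U$, and let $Q$ be the sample points of its node between the cut and its target. If $Q$ is nonempty, its mean sign is at least $(\eta+\eta')/2$. Otherwise $\sum_Q(y-\eta')^2<\sum_Q(y-\eta)^2$. Moving the cut to its target, which is admissible, would then reduce the total squared deviation and increase the gain.

So $Q$ has at most twice as many negative points as positive points. Its positive points are strays, because $Q$ lies over the right half of the gap or the right half of the flank.

Therefore $C^*$ has at most twice as many negative points as there are strays, and by (ii) this is fewer than $k/2$. Every leaf in $C^*$ has at least $k$ points, so it predicts 1. ∎

**Proof of Theorems 5.4 and 5.5.** Let $\nu=\prod_i\nu_i$ be a positive, piecewise constant product density with $\int_0^{1/2}\nu_1=\int_0^{1/2}\nu_2=\theta$. Let $\Psi$ apply the distribution function of $\nu_i$ to coordinate $i$. It carries $\nu$ to the uniform distribution, $f_{1/2}$ to $f_\theta$, and $\mu$ to the density

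$$\pi_n=(\mu/\nu)\circ\Psi^{-1}.$$

It also preserves boxes, admissibility and empirical gains. Proposition 5.3 allows any choice among optimal thresholds, so it applies to the forest trained on $\pi_n$, at every point of $\Psi(\mathcal G)$.

For Theorem 5.4, let $\nu_1=\nu_2$ equal $2\theta$ on $[0,1/2]$ and $2(1-\theta)$ on $(1/2,1]$. Let $\nu_i=1$ for $2<i<d$, and let

$$\nu_d=a+(1-a)\mathbf 1_T/|T|.$$

Since $|T|\ge a/4$, the density $\pi_n$ lies between positive constants that do not depend on $n$. Since $p_i\to0$, Lemma 3.1 applies. Also $\nu(\mathcal G)\ge(1-a)^d$. Therefore

$$\liminf_nP(f_n(X,S_n)=1)\ge1-O(a).$$

Letting $a$ decrease to 0 sufficiently slowly with $n$ proves the theorem.

For Theorem 5.5, take

$$\nu_i\propto1-\tfrac12\mathbf 1_{[0,a]}\quad(i<d),\qquad\nu_d\propto\mathbf 1_K+\delta\mathbf 1_{K^c}.$$

Then $\theta=(1-a)/(2-a)$, which ranges over an interval $(\theta_0,1/2)$ as $a$ ranges over all sufficiently small values.

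Each factor of $\mu$ dominates the corresponding unnormalized factor of $\nu$. So $\pi_n\ge(1-a/2)^{d-1}|K|=1-O(a)$, and this bound exceeds $p$ for small $a$. Also $\pi_n\le4^d/\delta$. Hence Lemma 3.1 applies.

The set $\mathcal G\cap\{x_1,x_2>1/2\}$ has true label 0 and $\nu$-measure at least $(1-a)^{d-3}\delta a/16$. By Proposition 5.3, $\liminf\mathcal R_n\ge ca^{30}>0$. ∎

*Remark.* In query synthesis, an algorithm that does not know $n$ gives both conclusions along a subsequence. Run the algorithms for budgets $n_1<n_2<\cdots$ in turn, fixing $a$ for round $j$ before choosing $n_j$. The earlier queries are independent with bounded densities. The replacement bound in the proof of Lemma 3.1 makes their effect negligible once $n_j$ is large enough.

### B.4 Forests with augmented cuts

**Proof of Proposition 6.1.** Count each random query in the tree's sample once. These queries are iid from $P_X$, and their number tends to infinity in probability. By (2), uniformly over boxes containing no sample point of a given label, that label has $P_X$-mass $o_P(1)$ in the box. All leaves are pure or empty. So for fixed $D$, the at most $2^D$ leaves of depth at most $D$ contribute $o(1)$ to the risk.

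Almost surely $f$ is constant on a ball of some radius $\varrho(X)>0$ about $X$. If the path of $X$ goes beyond depth $D$, its node at depth $D$ is impure, and so has diameter at least $\varrho(X)$.

Any $d$ bisections of the longest side at least halve the maximal side length. So $N$ bisections leave diameter at most $\sqrt d\,2^{-\lfloor N/d\rfloor}$. Since $\sum q_j=\infty$, the probability that the path goes beyond depth $D$ tends to 0 as $D\to\infty$, uniformly in $n$. ∎
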